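# The Exact Error Exponent for Fixed-Budget Change Point Identification in Piecewise Constant Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has $T$ noisy queries with which to locate, to within $\eta$, the single jump of a piecewise constant function on $[0,1]$. Both levels of the function are unknown. For a jump of size $\Delta$ and $\sigma^2$-sub-Gaussian noise, Lazzaro and Pike-Burke showed that the minimax error probability decays like $\exp(-c\Delta^2T/\sigma^2)$ with $1/600\le c\le 1/2$. We prove that $c=1/32$, and attain this constant with an algorithm that knows neither the levels nor $\sigma$. For Gaussian noise and small $\Delta/\sigma$, we also show that identification becomes possible at the sharp threshold $T=8\sigma^2\Delta^{-2}\log(1/\eta)$, and we determine the asymptotic budget for every combination of precision and confidence to within a factor $32/27$. Finally, we give a regime adaptive algorithm and prove that no single policy is sharp in both regimes.

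## 1 Introduction

Many experiments search for the input at which a response changes abruptly, such as the temperature of a phase transition or the edge of an underwater cliff (Hayashi et al., 2019). When measurements are costly, their number is often fixed in advance, and one needs to know how many are enough.

Lazzaro and Pike-Burke (2025a) formalised this as the fixed-budget *piecewise constant bandit* problem. Their algorithm, Sequential Halving with Backtracking (SHB), fails with probability at most

$$\exp\Big(-\frac{\Delta^2T}{600\sigma^2}+13\log\frac1{2\eta}\Big),\tag{1}$$

and they showed that no policy has an exponent better than $\Delta^2T/(2\sigma^2)$. The required budget was therefore known only up to a factor of 300. Closing this gap means accounting exactly for the unknown levels. An observation that contradicts the current estimate of the change point can also be explained by moving the whole function up or down.

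Our results are as follows. **(i)** We prove that the optimal exponent is $\Delta^2T/(32\sigma^2)$, and attain it for all sub-Gaussian noise without knowledge of the environment (Theorems 1 and 2). **(ii)** For Gaussian noise and small $\Delta/\sigma$, we find the exact budget at which identification becomes possible. In this setting the minimax budget for error probability $\delta$ is asymptotically between $1$ and $32/27$ times

$$T^\circ=\frac{8\sigma^2}{\Delta^2}\Big(\sqrt{\log\tfrac1\delta}+\sqrt{\log\tfrac1{\eta\delta}}\Big)^2\tag{2}$$

(Theorem 3 and Corollary 2). **(iii)** For Gaussian noise, we give one policy that asymptotically replaces the constants $(600,13)$ in (1) by $(32,1)$ for all $\Delta$ simultaneously (Theorem 4). **(iv)** We show that the optimal exponent and the optimal threshold cannot be reached by the same policy (Theorem 5).

## 2 Related Work

**Change Points Across the Action Space** Hall and Molchanov (2003) and Lan et al. (2009) analysed multi-stage designs asymptotically. The closest work is Lazzaro and Pike-Burke (2025a), whose bounds are, to our knowledge, the best available for a fixed budget. Later papers consider fixed confidence and several change points. For one change on a finite grid, Lazzaro and Pike-Burke (2025b) obtain the asymptotically optimal expected sample size $8\sigma^2\Delta^{-2}\log(1/\delta)$. Graf and Thuot (2026) give non-asymptotic rates on $[0,1]$, up to constant and logarithmic factors, and use SHB for localisation. Neither paper determines the fixed-budget constant.

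**Noisy Binary Search** With known levels, the problem is closely related to channel coding with feedback (Horstein, 1963; Berlekamp, 1964; Burnashev and Zigangirov, 1974). Sharp query bounds for binary responses are given by Gretta and Price (2024) and Dereniowski et al. (2025), and Cheshire et al. (2021) treat monotone thresholding bandits. These works assume a known threshold or known response probabilities. From this literature we take the Burnashev–Zigangirov rule for splitting queries around a median cell, and the use of a random shift to pass from average to worst-case error (see Dereniowski et al., 2025). The tempered sums in Section 5 follow Gallager (1965).

**Games and Online Learning** Degenne et al. (2019) use no-regret learners for fixed-confidence exploration, and Komiyama et al. (2022) describe fixed-budget best arm identification as a game against the empirical means. We use the same viewpoint, with the AdaHedge learner of de Rooij et al. (2014). Capping weights by running such a learner on subsets is an idea found in Warmuth and Kuzmin (2008). The new ingredient is a variance inequality for random step functions (Lemma 1), which gives the value of the game in closed form.

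## 3 Problem Setting

In round $t=1,\dots,T$ the learner chooses $x_t\in[0,1]$ and observes $y_t=f(x_t)+\zeta_t$, where

$$f(x)=\mu_1\mathbb 1\{x\le x^*\}+\mu_2\mathbb 1\{x>x^*\}.$$

The levels $\mu_1\ne\mu_2$ and the change point $x^*\in[0,1)$ are unknown. The noise is i.i.d. and satisfies $\mathbb Ee^{\lambda\zeta_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, with $\sigma>0$. Let $V(\Delta,\sigma)$ be the set of such environments with $|\mu_1-\mu_2|=\Delta$, and $\bar V(\Delta,\sigma)$ the subset with $N(0,\sigma^2)$ noise. Given a tolerance $\eta\in(0,1/2)$, a possibly randomised policy returns $\hat x_T$. The failure event is $F=\{|\hat x_T-x^*|\ge\eta\}$. We write

$$H=\frac{\Delta^2T}{\sigma^2},\qquad \ell=\log\frac1\eta,$$

and $C$ denotes a universal constant whose value may change between occurrences.

Let $K=\lfloor1/(2\eta)\rfloor+1$, so that $2\le K\le e^\ell$. Cell $i\in[K]$ is the interval $[(i-1)/K,i/K)$. It suffices to return the midpoint of the cell $i^*$ containing $x^*$. Put $\chi_i(u)=1$ for $u\ge i$ and $\chi_i(u)=-1$ otherwise. Then, for $u\in\{0,\dots,K\}$,

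$$f(u/K)=m^*+a^*\chi_{i^*}(u),\qquad \theta^*=(m^*,a^*)=\Big(\frac{\mu_1+\mu_2}2,\frac{\mu_2-\mu_1}2\Big).$$

All our algorithms start by playing $0$ and $1$ equally often. From the two empirical means $\bar y_0,\bar y_1$ they form

$$\hat\theta=(\hat m,\hat a)=\Big(\frac{\bar y_0+\bar y_1}2,\frac{\bar y_1-\bar y_0}2\Big).$$

They then sample around weighted medians. For a distribution $w$ on the cells, let $c$ be the smallest integer with $\sum_iw(i)\chi_i(c)\ge0$. The *median design* $\nu[w]$ is the distribution $\nu$ on $\{c-1,c\}$ satisfying

$$\sum_u\nu(u)\sum_iw(i)\chi_i(u)=0.\tag{3}$$

## 4 Large Budget

An error can occur when two different cells both explain the data well, each with its own choice of levels. Our first algorithm, **Paired Bisection (PB)**, therefore keeps weights on *pairs* of cells and fits separate levels for every cell.

PB spends half of its budget at the endpoints and divides the rest into $J$ phases. In phase $j$ it samples according to a median design $\nu_j$ and records the empirical mean $\bar y_{j,u}$ of that phase's observations at $u/K$. For $\theta=(m,a)$, define

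$$g_{j,i}(\theta)=|\theta-\hat\theta|^2+\sum_u\nu_j(u)\big(\bar y_{j,u}-m-a\chi_i(u)\big)^2-\frac{a^2}2,$$

$$Q_{j,i}(\theta)=J_0|\theta-\hat\theta|^2+\sum_{k\le j}g_{k,i}(\theta).$$

These are strictly convex quadratics. The term $-a^2/2$ measures the fit of each candidate against the size of its own jump, which is why PB does not need to know $\Delta$.

**Algorithm 1: Paired Bisection (PB)**

*Input:* $T$, $\eta$ and $\varepsilon\in(0,1)$.

1. Set $J_0=\lceil10^9\ell/\varepsilon^2\rceil$, $J=\lceil8/\varepsilon\rceil J_0$ and $n=T/(2J)-4$.
2. Play $0$ and $1$, each $\lceil T/4\rceil$ times, and compute $\hat\theta$.
3. For $j=1,\dots,J$:
   - Obtain from AdaHedge (Lemma 2) a distribution $P_j$ on the two-element subsets of $[K]$.
   - Set $w_j(i)=\frac12\sum_{e\ni i}P_j(e)$ and $\nu_j=\nu[w_j]$. Play each $u/K$ exactly $\lceil n\nu_j(u)\rceil$ times.
   - Set $\theta_{j,i}=\arg\min Q_{j-1,i}$ and $\lambda_{j,i}=g_{j,i}(\theta_{j,i})$. Give the pair $\{i,i'\}$ the loss $(\lambda_{j,i}+\lambda_{j,i'})/2$.
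4. Return the midpoint of a cell $\hat i$ minimising $\sum_j\lambda_{j,i}$.

### 4.1 Upper Bound

**Theorem 1.** *There is a universal constant $C_1$ such that, if $T\ge C_1\varepsilon^{-4}\ell$, then in every environment of $V(\Delta,\sigma)$, for every $\Delta$ and $\sigma$, PB satisfies*

$$\mathbb P(F)\le\exp\Big(-(1-\varepsilon)\frac{\Delta^2T}{32\sigma^2}+\frac{C_1}{\varepsilon^4}\log\frac1\eta\Big).$$

The proof is in Appendix B, and runs as follows. Weights that come from pairs put mass at most $1/2$ on each cell. Lemma 1 then shows that the weighted loss is nonnegative in every phase, whatever is observed. So, up to the regret of AdaHedge, at most one cell ends with negative total loss. The true cell has negative total loss unless the noise is unusually large.

### 4.2 Lower Bound

Let $z(p)$ be the upper $p$-quantile of $N(0,1)$, and let $M=\lceil1/(2\eta)\rceil\ge2$. The next bound holds at every budget, even for policies that know $\Delta$ and $\sigma$.

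**Theorem 2.** *If a policy has $\mathbb P(F)\le\delta<1$ throughout $\bar V(\Delta,\sigma)$, then*

$$\frac{\Delta\sqrt T}{2\sigma}\ \ge\ z(\delta)+z\Big(\frac\delta{M-1}\Big).$$

*In particular, $\delta\ge\mathbb P\big(N(0,1)>\Delta\sqrt T/(4\sigma)\big)$.*

The proof is in Appendix C. Like Lazzaro and Pike-Burke (2025a), we compare many change points with one reference environment. We shift the reference vertically by $\Delta/2$, so that it differs from each alternative by exactly $\Delta/2$ at *every* action. The law of the likelihood ratio then does not depend on the policy, and the Neyman–Pearson lemma applies as in the meta-converse of Polyanskiy et al. (2010).

**Corollary 1.** *Fix $\Delta$ and $\sigma$, and let $T\to\infty$ with $\log(1/\eta)=o(T)$. Then*

$$-\frac1T\log\,\inf_\pi\sup_{v\in V(\Delta,\sigma)}\mathbb P_{\pi,v}(F)\ \longrightarrow\ \frac{\Delta^2}{32\sigma^2}.$$

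*The same holds for $\bar V(\Delta,\sigma)$. The limit is attained by a policy that depends only on $T$ and $\eta$.*

*Proof.* Apply Theorem 1 with $\varepsilon=(C_1\ell/T)^{1/5}\to0$, so that $C_1\varepsilon^{-4}\ell=\varepsilon T$. The matching bound follows from Theorem 2 and $\log\mathbb P(N(0,1)>x)\sim-x^2/2$. ∎

As $\delta\to0$, the required budget is thus $(32+o(1))\sigma^2\Delta^{-2}\log(1/\delta)$. This is four times the fixed-confidence sample size of Lazzaro and Pike-Burke (2025b).

## 5 Small Budget

When $H$ is of order $\ell$, the coefficient of $\ell$ matters as much as the exponent. For this regime we assume Gaussian noise with known $\sigma$, and rescale so that $\sigma=1$.

**Tempered Bisection (TB)** updates its weights after every observation. Its parameter $\rho\in(0,1/2]$ is the fraction of the budget spent at the endpoints. Set

$$s=1-\rho,\qquad G=\min(\ell,T/\ell)^{1/4},\qquad\beta=G^{-3/2},\qquad R=\sqrt{G\ell/T}.$$

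Let $\Theta$ be the grid on $[\hat m-R,\hat m+R]\times[-R,R]$ with spacing $R/\lceil R\sqrt T\rceil$, including the corners.

TB places the $K$ cells at a random position among $2K$ indices. Let $B=\lceil\log_2(2K)\rceil$. For $b\in[B]$, split $[2K]$ into two nonempty sets $A_{b,0},A_{b,1}$ according to the $b$th binary digit of $i-1$. These splits take the place of the pairs in PB. After second-stage observations $(u_k,y_k)_{k\le t}$, define

$$W_t(i,\theta)=\exp\Big(-\frac12\sum_{k\le t}\big(y_k-m-a\chi_i(u_k)\big)^2-\frac{\rho t}{2s}|\theta-\hat\theta|^2+\frac{\rho t}2a^2\Big),$$

$$W_t(A,\theta)=\Big(\sum_{i\in A}W_t(i,\theta)^s\Big)^{1/s},\qquad\Psi_t(A)=\sum_{\theta\in\Theta}W_t(A,\theta)^\beta.$$

Let $w_t$ be the law of the index $i$ produced by the following draws:

- Draw $b$ with probability proportional to $\Psi_t(A_{b,0})\Psi_t(A_{b,1})$.
- Draw $A$ uniformly from $\{A_{b,0},A_{b,1}\}$.
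- Draw $\theta\in\Theta$ with probability proportional to $W_t(A,\theta)^\beta$.
- Draw $i\in A$ with probability proportional to $W_t(i,\theta)^s$.

**Algorithm 2: Tempered Bisection (TB)**

*Input:* $T$, $\eta$, $\sigma$ and $\rho$.

1. Set $T_0=2\lceil\rho T/2\rceil$ and $n=T-T_0$. Play $0$ and $1$, each $T_0/2$ times, and compute $\hat\theta$. If $|\hat a|>R$, return $0$.
2. Draw $U$ uniformly from $\{0,\dots,K-1\}$.
3. For $t=1,\dots,n$, draw $u_t\sim\nu[w_{t-1}]$ and play the point of $[0,1]$ nearest to $(u_t-U)/K$.
4. For each $b$, discard whichever of $A_{b,0},A_{b,1}$ has the smaller $\Psi_n$, with a fixed rule for ties. At most one index $i$ survives. Return the midpoint of cell $i-U$ if there is such a cell, and $0$ otherwise.

### 5.1 Upper Bound

**Theorem 3.** *Let $T\ge\ell\ge2$ and $\rho\in(0,1/2]$. For every $\Delta$ with $H\le G\ell$, in every environment of $\bar V(\Delta,\sigma)$, TB satisfies*

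$$\mathbb P(F)\le\exp\Big(-\rho(1-\rho)\frac{\Delta^2T}{8\sigma^2}+\Big(\frac\rho{1-\rho}+\frac C{\sqrt G}\Big)\log\frac1\eta\Big).$$

The proof is in Appendix D. If $\eta\to0$ and $\Delta/\sigma\to0$ with $H$ of order $\ell$, then $G\to\infty$. The restriction on $H$ then holds automatically, and $C/\sqrt G$ vanishes.

### 5.2 Lower Bound

Theorem 2 is also sharp for small budgets. Suppose $\eta\to0$ and $H\le8x\ell$ for a fixed $x<1$. Since $z(\delta/(M-1))\ge z(1/(M-1))\sim\sqrt{2\ell}$, the theorem forces $z(\delta)\to-\infty$. So the minimax failure probability tends to $1$.

If instead $H/(8\ell)\to x>1$ and $\Delta/\sigma\to0$, choose $\rho$ with $(1-\rho)^2x>1$. Theorem 3 then shows that the failure probability tends to $0$. The threshold is therefore

$$T_c=\frac{8\sigma^2}{\Delta^2}\log\frac1\eta.$$

The small budget regime of Lazzaro and Pike-Burke (2025a) has $H<1.59\,\ell$, and so lies entirely below this threshold.

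The two theorems also control intermediate budgets. Let $T^*$ be the least budget at which some policy has $\mathbb P(F)\le\delta$ throughout $\bar V(\Delta,\sigma)$, and recall $T^\circ$ from (2).

**Corollary 2.** *As $\eta$, $\delta$ and $\Delta/\sigma$ tend to zero, at any relative rates,*

$$1-o(1)\le\frac{T^*}{T^\circ}\le\frac{32}{27}+o(1).$$

*Moreover, $T^*/T^\circ\to1$ if $\log(1/\delta)/\log(1/\eta)$ tends to $0$ or to $\infty$.*

The proof is in Appendix D.3.

## 6 Adaptive Algorithm

Whether a budget is large or small depends on the unknown $\Delta$. Lazzaro and Pike-Burke (2025a) choose between their two algorithms using pilot samples at the endpoints, which costs a constant factor in the exponent. The same idea is free here, because PB and TB with $\rho=1/2$ have the same first stage.

**Adaptive Bisection (AB)** rescales so that $\sigma=1$ and runs this common stage. If $|\hat a|\le R/8$, it continues as TB with $\rho=1/2$. Otherwise it continues as PB with parameter $\varepsilon/2$.

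**Theorem 4.** *There is a universal constant $C_2$ such that, if $\varepsilon\in(0,1)$ and $G\ge C_2\varepsilon^{-5}$, then for every $\Delta>0$ and every environment of $\bar V(\Delta,\sigma)$, AB satisfies*

$$\mathbb P(F)\le\exp\Big(-(1-\varepsilon)\frac{\Delta^2T}{32\sigma^2}+(1+\varepsilon)\log\frac1\eta\Big).$$

This bound becomes nontrivial at about $4T_c$, rather than at $T_c$. Some loss of this kind is unavoidable.

**Theorem 5.** *Fix $T$, $\sigma$ and $\eta<1/4$. Suppose there are $c>0$ and $A<\infty$ such that a policy has $\mathbb P(F)\le A\exp(-c\Delta'^2T/\sigma^2)$ on $\bar V(\Delta',\sigma)$ for every $\Delta'>0$. If it has $\mathbb P(F)\le\delta<1$ on $\bar V(\Delta,\sigma)$, then*

$$\big(1-4c(1-\delta)\big)\,T\ \ge\ \frac{8\sigma^2}{\Delta^2}\big((1-\delta)\log(M-2)-\log2\big).$$

A policy with $c$ approaching $1/32$ therefore needs a budget of at least $(8/7-o(1))T_c$ for its error to vanish. Both theorems are proved in Appendix E.

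## 7 Discussion

We have determined the minimax error exponent of the piecewise constant bandit problem under its original assumptions. For Gaussian noise and weak signals, we have also determined the identification threshold.

When $\log(1/\delta)$ and $\log(1/\eta)$ are comparable, our bounds on the budget still differ by a factor of up to $32/27$. We conjecture, but have not proved, that $T^*\sim T^\circ$ there too. Theorems 3 and 4 require Gaussian noise of known variance. Finally, the universal constants in our remainder terms are large and unoptimised, so (1) can remain the better numerical guarantee at moderate budgets.

# APPENDIX

## A Variance Inequality For Median Designs

**Lemma 1.** *Let $\omega$ be a random variable with finitely many values. To each value attach levels $\theta=(m,a)$ and a distribution $p_\omega$ on the cells. Assume that*

$$\mathbb P\big(p_\omega(i)>0\big)\le\tfrac12\quad\text{for every cell }i.$$

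*Let $\nu=\nu[\mathbb Ep_\omega]$ and $q_u=\sum_ip_\omega(i)\chi_i(u)$. Then, for every fixed $\hat\theta\in\mathbb R^2$ and $\rho\in(0,1/2]$,*

$$\sum_u\nu(u)\operatorname{Var}(m+aq_u)+\frac\rho{1-\rho}\,\mathbb E|\theta-\hat\theta|^2\ \ge\ \rho\sum_u\nu(u)\,\mathbb E[a^2q_u^2].$$

*Proof.* Let $\nu$ put mass $r$ on $c$ and $1-r$ on $c-1$. Set $\bar q=rq_c+(1-r)q_{c-1}$ and $D=a(q_c-q_{c-1})=2a\,p_\omega(c)$. Expanding around $\bar q$ gives

$$\sum_u\nu(u)\operatorname{Var}(m+aq_u)=\operatorname{Var}(m+a\bar q)+r(1-r)\operatorname{Var}D,$$

$$\sum_u\nu(u)\,\mathbb E[a^2q_u^2]=\mathbb E[a^2\bar q^2]+r(1-r)\,\mathbb ED^2.$$

We compare the right sides term by term. Since $\mathbb P(D\ne0)\le1/2$, Cauchy–Schwarz gives $(\mathbb ED)^2\le\frac12\mathbb ED^2$. Hence $\operatorname{Var}D\ge\rho\,\mathbb ED^2$.

The inequality $(x-y)^2\le x^2/\rho+y^2/(1-\rho)$ gives

$$\rho\operatorname{Var}(a\bar q)\le\operatorname{Var}(m+a\bar q)+\frac\rho{1-\rho}\operatorname{Var}m.$$

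By (3) we have $\mathbb E\bar q=0$, and $|\bar q|\le1$. So $(\mathbb E[a\bar q])^2=\operatorname{Cov}(a,\bar q)^2\le\operatorname{Var}a$. Adding $\rho$ times this to the last display,

$$\rho\,\mathbb E[a^2\bar q^2]\le\operatorname{Var}(m+a\bar q)+\frac\rho{1-\rho}(\operatorname{Var}m+\operatorname{Var}a).$$

Finally, $\operatorname{Var}m+\operatorname{Var}a\le\mathbb E|\theta-\hat\theta|^2$. ∎

## B Proofs For Large Budget Upper Bound

We use two lemmas. The first is the AdaHedge guarantee of de Rooij et al. (2014). We include its short proof for the version used here.

Consider $N$ experts with arbitrary loss vectors $c_j\in\mathbb R^N$, and put $L_j=\sum_{k\le j}c_k$. Define

$$\psi(L,\tau)=-\tau\log\Big(\frac1N\sum_e\exp(-L(e)/\tau)\Big),\qquad\psi(L,0)=\min_eL(e).$$

Starting from $\Gamma_0=0$, AdaHedge sets $\tau_j=\Gamma_{j-1}/(1+\log N)$ and $P_j(e)\propto\exp(-L_{j-1}(e)/\tau_j)$. When $\tau_j=0$, $P_j$ is uniform on the minimisers of $L_{j-1}$. It then sets $\Gamma_j=\Gamma_{j-1}+\gamma_j$, where

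$$\gamma_j=\langle P_j,c_j\rangle-\psi(L_j,\tau_j)+\psi(L_{j-1},\tau_j).$$

**Lemma 2.** *With $r_j=\max_ec_j(e)-\min_ec_j(e)$,*

$$\sum_{j\le J}\langle P_j,c_j\rangle\le\min_eL_J(e)+\Big((5+\log N)\sum_{j\le J}r_j^2\Big)^{1/2}.$$

The second lemma is deterministic. It measures the total noise in a run of PB by

$$Z=J|\theta^*-\hat\theta|^2+\sum_{j\le J}Z_j,\qquad Z_j=\sum_u\nu_j(u)\big(\bar y_{j,u}-f(u/K)\big)^2.$$

**Lemma 3.** *If PB returns $\hat i\ne i^*$, then $Z\ge(1-3\varepsilon/8)\,J\Delta^2/8$.*

### B.1 Proof of Theorem 1

We have $J\le C\varepsilon^{-3}\ell$, so a large enough $C_1$ ensures $T\ge64J/\varepsilon$. Then

$$nJ=T/2-4J\ge(1-\varepsilon/8)T/2>0.$$

PB uses at most $T/2+2+J(n+2)\le T$ samples. By the definition of $\hat\theta$,

$$nZ=\frac{nJ}2(\bar y_0-\mu_1)^2+\frac{nJ}2(\bar y_1-\mu_2)^2+\sum_{j,u}n\nu_j(u)\big(\bar y_{j,u}-f(u/K)\big)^2.$$

Each coefficient is at most the number of samples in its empirical mean, and is fixed before those samples are taken. So $nZ$ is a sum of $2J+2$ terms $X^2$, some possibly zero, where each $X$ is $\sigma^2$-sub-Gaussian given the earlier samples.

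For $\lambda\in(0,1)$ and an independent standard normal $Y$, conditionally on those earlier samples,

$$\mathbb Ee^{\lambda X^2/(2\sigma^2)}=\mathbb Ee^{\sqrt\lambda\,XY/\sigma}\le\mathbb Ee^{\lambda Y^2/2}=(1-\lambda)^{-1/2}.$$

Take $\lambda=1-\varepsilon/2$. The tower rule, Markov's inequality and Lemma 3 give

$$\mathbb P(F)\le\Big(\frac2\varepsilon\Big)^{J+1}\exp\Big(-\Big(1-\frac\varepsilon2\Big)\Big(1-\frac{3\varepsilon}8\Big)\Big(1-\frac\varepsilon8\Big)\frac H{32}\Big).$$

The product of the three factors is at least $1-\varepsilon$, and $(J+1)\log(2/\varepsilon)\le C_1\varepsilon^{-4}\ell$ for large enough $C_1$. ∎

### B.2 Proof of Lemma 2

The increment $\psi(L_j,\tau_j)-\psi(L_{j-1},\tau_j)$ lies between $\min_ec_j(e)$ and $\langle P_j,c_j\rangle$, so $0\le\gamma_j\le r_j$. Hoeffding's lemma gives $\tau_j\gamma_j\le r_j^2/8$. Therefore

$$\Gamma_J^2=\sum_j(2\Gamma_{j-1}\gamma_j+\gamma_j^2)\le\frac{5+\log N}4\sum_jr_j^2.$$

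The sequence $\tau_j$ is nondecreasing, and $\psi(L,\tau)$ is nondecreasing in $\tau$ by the power mean inequality. Telescoping gives

$$\sum_j\langle P_j,c_j\rangle\le\Gamma_J+\psi(L_J,\tau_J)\le\Gamma_J+\min_eL_J(e)+\tau_J\log N\le\min_eL_J(e)+2\Gamma_J.\qquad∎$$

### B.3 Proof of Lemma 3

Define

$$Y_j=\Big(\sum_u\nu_j(u)(\bar y_{j,u}-\hat m)^2\Big)^{1/2},\qquad b_j=Y_j+|\hat a|,\qquad S=\sum_jb_j^2,\qquad h_j=J_0+\frac{j-1}2.$$

We will use $\hat a^2\le S/J\le S/J_0$ and $\sum_jh_j^{-2}\le3/J_0$.

**Size of the fitted levels.** With $\phi_u=(1,\chi_i(u))$ and $e_2=(0,1)$, we can write

$$g_{j,i}(\hat\theta+d)=g_{j,i}(\hat\theta)-2\langle v_{j,i},d\rangle+\langle d,A_{j,i}d\rangle,$$

where

$$A_{j,i}=I+\sum_u\nu_j(u)\phi_u\phi_u^\top-\tfrac12e_2e_2^\top,\qquad v_{j,i}=\sum_u\nu_j(u)\big(\bar y_{j,u}-\hat m-\hat a\chi_i(u)\big)\phi_u+\tfrac{\hat a}2e_2.$$

Thus $\frac12I\preceq A_{j,i}\preceq3I$ and $|v_{j,i}|\le2b_j$. The vector $d_{j,i}=\theta_{j,i}-\hat\theta$ equals $(J_0I+\sum_{k<j}A_{k,i})^{-1}\sum_{k<j}v_{k,i}$. By Cauchy–Schwarz,

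$$|d_{j,i}|^2\le\frac{4(j-1)S}{h_j^2}\le\frac{8S}{h_j}.\tag{4}$$

**Lower bound on the loss of the true cell.** Apply Lemma 1 with $\rho=1/2$, with $\omega=i$ drawn from $w_j$, with levels $\theta_{j,i}$, and with $p_\omega$ the point mass at $i$. Its hypothesis holds because $w_j(i)\le1/2$, and here $q_u^2=1$. A mean squared distance from the constant $\bar y_{j,u}$ is at least the variance. Hence

$$\sum_iw_j(i)\lambda_{j,i}\ge0.$$

The left side is exactly the loss $\langle P_j,c_j\rangle$ of AdaHedge.

Next, $g_{j,i}(\hat\theta)$ is within $2|\hat a|b_j$ of $Y_j^2+\hat a^2/2$, which does not depend on $i$. By (4), the range of the losses satisfies

$$r_j\le2\Big(2|\hat a|b_j+4b_j\sqrt{8S/J_0}+\frac{24S}{h_j}\Big)\le27b_j\sqrt{S/J_0}+\frac{48S}{h_j}.$$

So $(\sum_jr_j^2)^{1/2}\le(27+48\sqrt3)S/\sqrt{J_0}\le111S/\sqrt{J_0}$.

Since $\hat i\ne i^*$, the pair $\{\hat i,i^*\}$ is one of at most $e^{2\ell}$ experts. By the choice of $\hat i$ and Lemma 2,

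$$\sum_j\lambda_{j,i^*}\ge\frac12\sum_j(\lambda_{j,i^*}+\lambda_{j,\hat i})\ge-111\,S\sqrt{\frac{5+2\ell}{J_0}}.\tag{5}$$

**Upper bound on the loss of the true cell.** Drop the subscript $i^*$ and put $\xi_j=A_jd_j-v_j$. The gradient of $Q_{j-1}$ vanishes at $\theta_j$, so completing the square gives

$$\min Q_j=\min Q_{j-1}+\lambda_j-\Big\langle\xi_j,\Big(J_0I+\sum_{k\le j}A_k\Big)^{-1}\xi_j\Big\rangle.$$

By (4), the last inner product is at most

$$\frac{18|d_j|^2+8b_j^2}{h_j}\le\frac{144S}{h_j^2}+\frac{8b_j^2}{J_0}.$$

Summing over $j$, and using $\min Q_0=0$ and $(a^*)^2/2=\Delta^2/8$,

$$\sum_j\lambda_{j,i^*}\le Q_{J,i^*}(\theta^*)+\frac{440S}{J_0}\le\Big(1+\frac{J_0}J\Big)Z-\frac{J\Delta^2}8+\frac{440S}{J_0}.\tag{6}$$

**Combining the bounds.** The triangle inequality gives $b_j\le\sqrt{Z_j}+\sqrt2\,|\theta^*-\hat\theta|+\Delta$. By Cauchy–Schwarz, $b_j^2\le11(Z_j+|\theta^*-\hat\theta|^2+\Delta^2/8)$, so $S\le11(Z+J\Delta^2/8)$. Now (5) and (6) give

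$$\Big(1+\frac{J_0}J+\kappa\Big)Z\ge(1-\kappa)\frac{J\Delta^2}8,\qquad\kappa=1221\sqrt{\frac{5+2\ell}{J_0}}+\frac{4840}{J_0}.$$

As $\ell>\log2$, we have $5+2\ell\le9.3\,\ell$, and the choice of $J_0$ gives $\kappa\le\varepsilon/8$. Also $J_0/J\le\varepsilon/8$. The claim follows from $(1-\varepsilon/8)/(1+\varepsilon/4)\ge1-3\varepsilon/8$. ∎

## C Proofs For Lower Bound

### C.1 Proof of Theorem 2

For $i\in[M]$ let $x_i^*=2\eta(i-1)\in[0,1)$. The events $E_i=\{|\hat x_T-x_i^*|<\eta\}$ are disjoint. Consider Gaussian environments $f_1,\dots,f_M$, where $f_i$ has change point $x_i^*$ and levels

$$(\mu_1,\mu_2)=\begin{cases}(-\Delta/2,\ \Delta/2),&i<M,\\(0,\ \Delta),&i=M.\end{cases}$$

Write $\mathbb P_i$ for the law of the interaction, including the policy's randomness. Since $\sum_{i<M}\mathbb P_M(E_i)\le\delta$, some $i<M$ has $\mathbb P_M(E_i)\le p:=\delta/(M-1)$. Fix this $i$.

On $[0,x_M^*]$ we have $f_M=0$ and $f_i=\pm\Delta/2$. On $(x_M^*,1]$ we have $f_M=\Delta$ and $f_i=\Delta/2$. So $|f_i-f_M|=\Delta/2$ everywhere. With $h=\Delta\sqrt T/(2\sigma)$,

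$$\log\frac{d\mathbb P_i}{d\mathbb P_M}=hX-\frac{h^2}2,\qquad X=\frac1{\sigma\sqrt T}\sum_{t=1}^T\operatorname{sign}\big((f_i-f_M)(x_t)\big)\big(y_t-f_M(x_t)\big).$$

Each sign is determined before its observation. Hence $X\sim N(0,1)$ under $\mathbb P_M$ and $X\sim N(h,1)$ under $\mathbb P_i$. By the Neyman–Pearson lemma,

$$1-\delta\le\mathbb P_i(E_i)\le\mathbb P_i\big(X>z(p)\big)=\mathbb P\big(N(0,1)>z(p)-h\big).$$

This says that $h\ge z(\delta)+z(p)$. Since $z(p)\ge z(\delta)$, we also get $z(\delta)\le h/2$, which is the second claim. ∎

## D Proofs For Small Budget Upper Bound

Throughout the proof of Theorem 3 we have $\sigma=1$. Since $T/\ell\ge G^4\ge1$, we also have $R\le\beta\le1$.

Fix first-stage observations with $|\hat a|\le R$. Define the potential

$$\Phi_t=\Big(\sum_{b\le B}\Psi_t(A_{b,0})\Psi_t(A_{b,1})\Big)^{1/(2\beta)}.$$

**Lemma 4.** *For every history up to time $t$, write $\Phi_{t+1}(u,y)$ for the potential after the further observation $(u,y)$. Then, with $\nu=\nu[w_t]$,*

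$$\sum_u\nu(u)\int\Phi_{t+1}(u,y)\frac{dy}{\sqrt{2\pi}}\le\Phi_t\,e^{C\beta R^2}.$$

### D.1 Proof of Theorem 3

**The first stage.** We have $\hat\theta\sim N(\theta^*,I/T_0)$, and $H\le G\ell$ means that $|a^*|\le R/2$. Let $\mathcal E=\{|\hat\theta-\theta^*|\le R/2\}$. Integrating the two-dimensional Gaussian density gives

$$\mathbb P(\mathcal E^c)=e^{-T_0R^2/8}\le e^{-\rho H/8},\qquad\mathbb E\big[\mathbb 1_{\mathcal E}\,e^{T_0|\hat\theta-\theta^*|^2/2}\big]=\frac{T_0R^2}8\le G\ell.\tag{7}$$

Condition on a first stage in $\mathcal E$. Then $|\hat a|\le R$, and $\theta^*$ lies in the square covered by $\Theta$.

**Change of measure.** Let $\mathsf Q$ be the $\sigma$-finite measure on second-stage transcripts $(u_t,y_t)_{t\le n}$ given by

$$\prod_{t\le n}\nu[w_{t-1}](u_t)\,\frac{dy_t}{\sqrt{2\pi}}.$$

Let $\mathcal D$ be the set of discarded indices, viewed as a function of the transcript. Neither $\mathsf Q$ nor this function depends on $U$.

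When $i^*+U=i$, the action played for the label $u$ has mean $m^*+a^*\chi_i(u)$, including when it has been moved to an endpoint. So the transcript has $\mathsf Q$-density

$$W_n(i,\theta^*)\exp\Big(\frac{\rho n}{2s}|\theta^*-\hat\theta|^2-\frac{\rho n}2(a^*)^2\Big).$$

Since $sT-2\le n\le sT$, we have $\rho n/s\le T_0$ and $\rho n(a^*)^2/2\ge\rho sH/8-1$. Failure implies $i^*+U\in\mathcal D$. Averaging over $U$,

$$\mathbb P(F\mid\hat\theta)\le e^{1-\rho sH/8+T_0|\hat\theta-\theta^*|^2/2}\ \frac1K\int\sum_{i\in\mathcal D}W_n(i,\theta^*)\,d\mathsf Q.\tag{8}$$

**The discarded weight.** If $A$ is a discarded set, then $\Psi_n(A)^2\le\Phi_n^{2\beta}$. Hence, for $\theta\in\Theta$,

$$\sum_{i\in A}W_n(i,\theta)\le W_n(A,\theta)\le\Psi_n(A)^{1/\beta}\le\Phi_n.$$

Round each coordinate of $\theta^*$ randomly to an adjacent grid value, without bias. This gives $\theta'\in\Theta$ with $\mathbb E\theta'=\theta^*$ and $\mathbb E|\theta'-\theta^*|^2\le1/(2T)$. The function $\log W_n(i,\cdot)$ is quadratic with Hessian $\succeq-3nI$. By Jensen's inequality, $\mathbb EW_n(i,\theta')\ge e^{-1}W_n(i,\theta^*)$. Summing over the $B$ discarded sets,

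$$\sum_{i\in\mathcal D}W_n(i,\theta^*)\le eB\,\Phi_n.\tag{9}$$

**The potential.** Iterating Lemma 4 gives $\int\Phi_n\,d\mathsf Q\le\Phi_0\,e^{CT\beta R^2}$, and $T\beta R^2=\ell/\sqrt G$. Also,

$$\Phi_0\le(2K)^{1/s}\big(B|\Theta|^2\big)^{1/(2\beta)}.$$

Here $B\le C\ell$ and $|\Theta|\le25G\ell$. Since $G^2\le\sqrt\ell$, the logarithm of the second factor is at most $CG^{3/2}\log\ell\le C\ell/\sqrt G$. Therefore

$$\frac1K\int\Phi_n\,d\mathsf Q\le4\exp\Big(\frac\rho s\ell+\frac{C\ell}{\sqrt G}\Big).\tag{10}$$

Insert (9) and (10) into (8), and integrate over the first stage using (7). The remaining factors are polynomial in $\ell$. They are absorbed into $e^{C\ell/\sqrt G}$ because $\ell/\sqrt G\ge\ell^{7/8}$. ∎

### D.2 Proof of Lemma 4

Translate $y$ and $m$ so that $\hat m=0$, and fix $u$. Expectations in this proof refer to the draws defining $w_t$. Let $\omega=(A,\theta)$, and let $p_\omega$ be the conditional law of $i$. Set

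$$\varphi=m+a\chi_i(u),\qquad\xi=y\varphi-\frac{\varphi^2}2-\frac\rho{2s}|\theta-\hat\theta|^2+\frac\rho2a^2.$$

Then $W_{t+1}(i,\theta)=W_t(i,\theta)e^{-y^2/2}e^\xi$. We have $|\varphi|\le2R$ and $|\xi-y\varphi|\le5R^2$, so $|\xi|\le D:=5R(1+|y|)$.

Let $\omega'$ use the same $b$ as $\omega$, the complementary set, and a fresh draw of the levels given that set. Then $\omega'$ has the same marginal law as $\omega$. Substituting into the definitions gives $\Phi_{t+1}=\Phi_t\,e^{-y^2/2}e^{\Xi}$, where

$$\Xi=\frac1{2\beta}\log\mathbb Ee^{\beta(X_\omega+X_{\omega'})},\qquad X_\omega=\frac1s\log\mathbb E\big[e^{s\xi}\mid\omega\big].$$

Both $|X_\omega|$ and $|\Xi|$ are at most $D$. By Jensen's inequality and Hoeffding's lemma,

$$0\le\Xi-\mathbb EX_\omega\le\beta D^2,\qquad0\le X_\omega-\mathbb E[\xi\mid\omega]\le D^2/2.$$

In particular $|\Xi-y\mathbb E\varphi|\le CD^2$, which gives

$$\Xi^2\le y^2(\mathbb E\varphi)^2+CD^3.$$

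The third derivative of $s\mapsto\log\mathbb E[e^{s\xi}\mid\omega]$ is a third central moment under a tilted law, so it is at most $8D^3$ in absolute value. Also $\operatorname{Var}(\xi\mid\omega)\le y^2\operatorname{Var}(\varphi\mid\omega)+CD^3$. Taylor's theorem therefore gives

$$\Xi\le\mathbb E\xi+\frac s2y^2\,\mathbb E\operatorname{Var}(\varphi\mid\omega)+\beta D^2+CD^3.$$

Now use $e^\Xi\le1+\Xi+\Xi^2/2+D^3e^D$, and integrate in $y$ against the standard normal density. Because $R\le\beta\le1$, all remainder terms integrate to at most $C\beta R^2$. We obtain

$$\frac1{\Phi_t}\int\Phi_{t+1}\frac{dy}{\sqrt{2\pi}}\le1-\frac12\Big[\operatorname{Var}\varphi-s\,\mathbb E\operatorname{Var}(\varphi\mid\omega)+\frac\rho s\mathbb E|\theta-\hat\theta|^2-\rho\,\mathbb Ea^2\Big]+C\beta R^2.$$

In the notation of Lemma 1, $\mathbb E[\varphi\mid\omega]=m+aq_u$ and $\operatorname{Var}(\varphi\mid\omega)=a^2(1-q_u^2)$. By the law of total variance, the bracket equals

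$$\operatorname{Var}(m+aq_u)+\frac\rho s\,\mathbb E|\theta-\hat\theta|^2-\rho\,\mathbb E[a^2q_u^2].$$

Every index belongs to $A$ with probability exactly $1/2$, so Lemma 1 applies with $2K$ cells. It shows that the $\nu$-average of the bracket is nonnegative. ∎

### D.3 Proof of Corollary 2

Put $L=\log(1/\delta)$. The lower bound follows from Theorem 2, since $z(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$ and $\log(M-1)\sim\ell$.

For the upper bound, pass to a subsequence on which $L/\ell\to c\in[0,\infty]$. If $c=\infty$, then $T^\circ\sim32\sigma^2L/\Delta^2$. Theorem 1 with an arbitrarily small fixed $\varepsilon$ gives $\limsup T^*/T^\circ\le1$.

Suppose $c<\infty$. Fix $s\in[1/2,1)$ and $\varepsilon>0$, and take

$$T=\Big\lceil(1+\varepsilon)\frac{8\sigma^2}{\Delta^2}\Big(\frac\ell{s^2}+\frac L{s(1-s)}\Big)\Big\rceil.$$

Then $H=O(\ell)$ and $G\to\infty$. Theorem 3 with $\rho=1-s$ eventually gives $\mathbb P(F)\le\delta$. Letting $\varepsilon\to0$,

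$$\limsup\frac{T^*}{T^\circ}\le\frac{s^{-2}+c/(s(1-s))}{(\sqrt c+\sqrt{1+c})^2}.\tag{11}$$

If $c=0$, let $s\to1$. Otherwise choose $s\in(1/2,1)$ such that $c=L_0/\ell_0$, where $L_0=2(1-s)^2$ and $\ell_0=s(2s-1)$. The right side of (11) becomes

$$\frac1{s\big(\sqrt{L_0}+\sqrt{L_0+\ell_0}\big)^2}.$$

It remains to show that $\sqrt{L_0}+\sqrt{L_0+\ell_0}\ge r:=\sqrt{27/(32s)}$. Write $s=3v^2/4$ with $v>0$. Then

$$L_0+\ell_0-\big(r-\sqrt{L_0}\big)^2=\frac{3(v-1)^2}{8v^2}\big(3v^4+6v^3+7v^2+2v-3\big),$$

which is nonnegative because $v^2>2/3$. ∎

## E Proofs For Adaptive Algorithm

### E.1 Proof of Theorem 4

Take $\sigma=1$, so that $H=4(a^*)^2T$. The estimate $\hat a$ is normal with mean $a^*$ and variance at most $2/T$. We bound the two ways in which AB can fail.

**AB selects TB and fails.** If $|a^*|\le R/2$, Theorem 3 bounds this probability by $\exp(-H/32+(1+C/\sqrt G)\ell)$. If $|a^*|>R/2$, selecting TB requires $\hat a$ to deviate towards zero by at least $3|a^*|/4$. This has probability at most $\exp(-9(a^*)^2T/64)\le e^{-H/32}$.

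**AB selects PB and fails.** If $|a^*|<R/16$, selecting PB requires $|\hat a-a^*|>|a^*|$, which has probability at most $2e^{-H/16}$. If $|a^*|\ge R/16$, then $H\ge G\ell/64$. For large enough $C_2$ we then have $16C_1\varepsilon^{-4}\ell\le\varepsilon H/64$. Also $T\ge G^4\ell\ge16C_1\varepsilon^{-4}\ell$. So Theorem 1 with parameter $\varepsilon/2$ bounds the probability by $e^{-(1-\varepsilon)H/32}$.

Adding the two bounds,

$$\mathbb P(F)\le3\exp\big(-(1-\varepsilon)H/32+(1+C/\sqrt G)\ell\big).$$

For large enough $C_2$, we have $\log3+C\ell/\sqrt G\le\varepsilon\ell$. ∎

### E.2 Proof of Theorem 5

Use the points $x_i^*$, events $E_i$ and environments $f_i$ of Appendix C. Let $N_-$ count the plays of $0$, and $N_+$ the plays in $(x_M^*,1]$. We use the standard consequence of data processing

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2,\tag{12}$$

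together with the chain rule $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\mathbb E\sum_t(f(x_t)-f'(x_t))^2/(2\sigma^2)$ for Gaussian observations with mean functions $f$ and $f'$.

Let $\mathbb P_0$ correspond to the mean function equal to $-\Delta/2$ at $0$, to $\Delta/2$ on $(x_M^*,1]$, and to $0$ elsewhere. Some $i\in\{2,\dots,M-1\}$ has $\mathbb P_0(E_i)\le1/(M-2)$. For this $i$, (12) gives

$$\frac{\Delta^2}{8\sigma^2}\big(T-\mathbb E_iN_--\mathbb E_iN_+\big)\ge(1-\delta)\log(M-2)-\log2.\tag{13}$$

Next compare $f_i$ with the environment that has change point $x_M^*$ and levels $(0,\Delta')$, where $\Delta'\ge\Delta$. In that environment $E_i$ implies failure, so (12) gives

$$\frac{\Delta^2T/4+\Delta'^2\,\mathbb E_iN_+}{2\sigma^2}\ge(1-\delta)\Big(\frac{c\Delta'^2T}{\sigma^2}-\log A\Big)-\log2.$$

Dividing by $\Delta'^2$ and letting $\Delta'\to\infty$ yields $\mathbb E_iN_+\ge2c(1-\delta)T$. The environment with change point $0$ and levels $(-\Delta',0)$ gives the same bound for $\mathbb E_iN_-$. Substituting both into (13) proves the theorem. ∎
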